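# Probabilistic learning on manifolds: sharp value of the distance to the data and metastability of the generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the concentration of the measure constructed by the probabilistic learning on manifolds (PLoM) from $N$ points in $\mathbb R^\nu$ and a diffusion-maps basis of order $m$. Soize and Ghanem bounded the squared relative distance $d_N^2(m)$ between the learned random matrix and the data by $1+m/(N-1)$, under an unproven hypothesis involving a sum of $N^N$ terms. We show that this hypothesis fails for a large class of datasets, and we replace the bound by sharp results that do not use it. For almost orthogonal data with $\nu\gg\log N$, we prove $d_N^2(m)\le 3/2+m/(2N)+o(1)$, and this value is attained. For fixed $\nu$, the distance converges to $1+\|\eta^*\|^2/\nu$, where $\eta^*$ is the mode of the density. Some condition on the data is necessary, since there are datasets for which every reduction increases the distance. It is further proven that the PLoM generator, started at the data, satisfies much stronger bounds during exponentially long times. For $m=\nu+1\ll N$ and a large smoothing parameter, its squared distance tends to $3/2-\sqrt2\simeq0.086$ for almost orthogonal data, and to $0$ for data on an affinely rigid manifold.

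## 1. Introduction

The PLoM was introduced by Soize and Ghanem [1] and analyzed by them in [2]. It has since been extended to partitions into independent groups [3], to anisotropic kernels [4], and to double diffusion maps [5]. The method starts from a matrix $\eta$ whose $N$ columns are the data. It takes $N$ independent copies of a kernel density estimate and restricts their joint density to the matrices whose rows are spanned by $m$ diffusion-maps vectors. This defines a random matrix $\mathbf H_m$, which is sampled with an Itô stochastic differential equation (ISDE) started at the data. Concentration is measured by
$$d_N^2(m)=E\|\mathbf H_m-\eta\|^2/\|\eta\|^2 .$$
Without reduction, $d_N^2(N)=1+N/(N-1)\simeq2$.

The main theorem of [2, Section 7] involves a ratio $r(m)$ defined by sums of $N^N$ terms, and the order $m_{\rm opt}$ at which the diffusion-maps spectrum has a gap. It states that, if $r(m)\le1$ for all $m\ge m_{\rm opt}$, then
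$$\min_{m\ge m_{\rm opt}}d_N^2(m)\le1+\frac{m_{\rm opt}}{N-1}<d_N^2(N).\tag{1}$$
The hypothesis is supported in [2] by a maximum-entropy approximation and by simulation. Inequality (1) is recalled in [3], where the rule $m_{\rm opt}=\nu+1$ is proposed. To our knowledge, no later work decides the hypothesis or determines $d_N^2(m)$.

### 1.1. Framework and objective

We keep the construction of [2], including its bandwidth. Our first objective is to compute $d_N^2(m)$ without any hypothesis on $r$. Our second is to analyze the same distance $d_N^2(m;t)$ for the solution of the ISDE at time $t$, which is what a simulation observes.

Several ideas come from other contexts. The linear behavior of a wide Gaussian kernel is known as the flat limit [6, 7]; we need a version that is uniform in $N$ and $\nu$. Collapse onto one point is a known degeneracy of point-set registration with scaling [8]. Our spreading condition is modeled on no-gaps delocalization [9], and the comparison of two independent copies is usual for spin glasses. Energy barriers are classical in metastability [10], and the Girsanov shift for kinetic equations appears in [11].

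### 1.2. Organization of the paper and main results

Section 2 recalls the construction and gives an entropy bound. Section 3 proves that, for every dataset, a large smoothing parameter produces a spectral gap at $m=\nu+1$.

Section 4 is devoted to small data, $\nu\gg\log N$. Theorem 1 gives nonasymptotic upper and lower bounds around the value
$$d_N^2(N)-\widehat s^{\,2}\,\frac{N-m}{N-1},$$
where $\widehat s$ is the modified bandwidth and $\widehat s^{\,2}\to1/2$. For almost orthogonal data, the PLoM is thus proven to reduce the distance. The sharp guaranteed gain is one half of the gain in (1). Corollary 1 shows that $r(\nu+1)\to3/2$ for random data with independent components.

Section 5 deals with fixed $\nu$. Theorem 2 gives the limit $1+\|\eta^*\|^2/\nu$. Proposition 2 constructs datasets with $d_N^2(m)>d_N^2(N)$ for every $m<N$.

Section 6 concerns the generator. The constant $1$ in (1) is replaced by $3/2-\sqrt2$ for small data (Theorem 3) and by $0$ on rigid manifolds (Theorem 4), up to times exponential in $N$. Theorem 3 also locates the minimizing order. Section 7 gives a numerical illustration, and Section 8 concludes.

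## Notations

$\mathbb M_{\nu,N}$: real $\nu\times N$ matrices; the brackets used in [2] are omitted.

$u^\ell$: column $\ell$ of a matrix $u$.

$\mathbf 1$: the vector $(1,\dots,1)\in\mathbb R^N$.

$\langle\cdot,\cdot\rangle$, $\|\cdot\|$: Euclidean or Frobenius inner product and norm.

$\|\cdot\|_{\rm op}$: operator norm.

$E$, $\mathcal P$: expectation and probability; for $\mathbf H_m$ and the ISDE, the dataset is held fixed.

$c$, $C$: positive constants that may change from line to line.

## 2. Random matrix $\mathbf H_m$ and its generator

Let $1\le\nu<N$. A *dataset* is a matrix $\eta\in\mathbb M_{\nu,N}$ such that
$$\eta\mathbf 1=0,\qquad \eta\eta^T=(N-1)I .$$
Hence $\|\eta\|^2=\nu(N-1)$, and $R=\max_j\|\eta^j\|$ satisfies $1/2\le R^2\le N-1$. The *normalization* of points $\xi^1,\dots,\xi^N$, with empirical mean $\bar\xi$ and covariance $\widehat C$, is the dataset $\eta^j=\widehat C^{-1/2}(\xi^j-\bar\xi)$. It differs from the coordinates of [2] by an orthogonal map, which changes none of the distances.

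Put
$$s=\Big(\frac4{N(\nu+2)}\Big)^{1/(\nu+4)},\qquad \rho=\Big(s^2+\frac{N-1}N\Big)^{-1/2},\qquad \widehat s=\rho s .$$
We have $1/2\le\rho^2\le2$ and $1\le\widehat s^{\,-2}\le2N$. The density estimate
$$p(x)=\frac1N\sum_{j=1}^N(2\pi\widehat s^{\,2})^{-\nu/2}\exp\Big\{-\frac{\|x-\rho\eta^j\|^2}{2\widehat s^{\,2}}\Big\}$$
is centered and has identity covariance.

Let $K_{ij}=\exp\{-\|\eta^i-\eta^j\|^2/(4\varepsilon_{\rm DM})\}$ and $P_{ij}=K_{ij}/\sum_kK_{ik}$. The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$, with right eigenvectors $\psi^1=\mathbf 1,\psi^2,\dots,\psi^N$. Let $G=G_m$ be the orthogonal projector onto $\mathcal E_m={\rm span}(\psi^1,\dots,\psi^m)$, and let
$$\mathcal S_m=\{u\in\mathbb M_{\nu,N}:u=uG\},\qquad \varepsilon_d(m)=\|\eta(I-G)\|/\|\eta\| .$$

**Definition 1 (Random matrix $\mathbf H_m$ and reduced-order ISDE).** Let
$$\Phi(u)=-\sum_{\ell=1}^N\log\{(2\pi\widehat s^{\,2})^{\nu/2}p(u^\ell)\}.$$
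The random matrix $\mathbf H_m$ has a density proportional to $e^{-\Phi}$ on $\mathcal S_m$. For fixed $f_0>0$, its generator is
$$d\mathbf U=\mathbf V\,dt,\qquad d\mathbf V=-\nabla\Phi(\mathbf U)G\,dt-\tfrac12f_0\mathbf V\,dt+\sqrt{f_0}\,d\mathbf W\,G,\tag{2}$$
with $\mathbf U(0)=\eta G$ and $\mathbf V(0)=\mathbf V_0G$. Here $\mathbf V_0$ is a standard Gaussian matrix and $\mathbf W$ is an independent Wiener process in $\mathbb M_{\nu,N}$. We put
$$d_N^2(m;t)=E\|\mathbf U(t)-\eta\|^2/\|\eta\|^2 .$$

These are the objects of [2, Section 6.3], written without coordinates. The product of $e^{-\Phi}du$ and the standard Gaussian measure on $\mathcal S_m$ is invariant for (2). The ratio $r(m)$ of [2] is characterized by
$$d_N^2(m)=\frac{\widehat s^{\,2}m}{N-1}+\varepsilon_d(m)^2+r(m)\Big(1+\frac{\rho^2m}N-\varepsilon_d(m)^2\Big).\tag{3}$$
Thus $r(m)\le1$ is equivalent to $d_N^2(m)\le1+m/(N-1)$.

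For $\mathbf j\in\{1,\dots,N\}^N$, let $\eta(\mathbf j)$ be the matrix with columns $\eta^{j_1},\dots,\eta^{j_N}$, and put
$$a_{\mathbf j}=\|\eta(\mathbf j)(I-G)\|^2,\qquad\gamma_{\mathbf j}=e^{-a_{\mathbf j}/(2s^2)},\qquad Z=\sum_{\mathbf j}\gamma_{\mathbf j}.$$
Let $\mathbf J$ have the law $\gamma_{\mathbf j}/Z$. Put $\mathbf A=\eta(\mathbf J)$ and $\bar a=E\,a_{\mathbf J}/\|\eta\|^2$. The next two lemmas hold for every orthogonal projector $G$ of rank $m$ with $G\mathbf 1=\mathbf 1$.

**Lemma 1 (Gaussian representation [2]).** *The matrix $\mathbf H_m$ has the law of $(\rho\mathbf A+\widehat s\,\mathbf N)G$, where $\mathbf N$ is a standard Gaussian matrix independent of $\mathbf A$. Consequently,*
$$d_N^2(m)=1+\frac{\widehat s^{\,2}m}{N-1}+\rho^2\Big(\frac{E\|\mathbf A\|^2}{\|\eta\|^2}-\bar a\Big)-2\rho\,\frac{\langle (E\mathbf A)G,\eta\rangle}{\|\eta\|^2}.\tag{4}$$

*Proof.* Expand $\prod_\ell p(u^\ell)$ as a sum over $\mathbf j$. For $u\in\mathcal S_m$, use
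$$\|u-\rho\eta(\mathbf j)\|^2=\|u-\rho\eta(\mathbf j)G\|^2+\rho^2a_{\mathbf j}.$$
This gives the representation. Expanding $\|\mathbf H_m-\eta\|^2$ then gives (4). ∎

A dataset is *symmetric* if $-\eta$ is obtained from $\eta$ by permuting the columns.

**Lemma 2 (Entropy bound).** *We have $Z\ge N$ and*
$$\bar a\le\zeta:=2s^2(\log N)/\nu .$$
*If the dataset is symmetric, then $E\mathbf A=0$.*

*Proof.* The $N$ constant multi-indices have $a_{\mathbf j}=0$, so $Z\ge N$. As noted in [2, Section 8], the entropy of $\mathbf J$ equals $E\,a_{\mathbf J}/(2s^2)+\log Z$. It is at most $N\log N$, so $E\,a_{\mathbf J}\le2s^2(N-1)\log N$. In the symmetric case, $\mathbf A$ and $-\mathbf A$ have the same law. ∎

Let $N\to\infty$. If $\nu/\log N\to\infty$, then $\zeta\to0$, $s\to1$, and both $\rho^2$ and $\widehat s^{\,2}$ tend to $1/2$. If $\nu$ is fixed, then $\zeta\to0$, $s\to0$, and $\rho\to1$.

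## 3. Diffusion-maps basis for a large smoothing parameter

Let $\Pi_0=\eta^T\eta/(N-1)$, $\Pi_1=\mathbf 1\mathbf 1^T/N$, and $\Pi=\Pi_0+\Pi_1$. Then $\Pi$ is the orthogonal projector onto the affine functions of the data. The rows of $\Pi_0$ have norm at most $R/\sqrt{N-1}$.

**Lemma 3 (Spectral gap at $m=\nu+1$).** *Put $\tau=R^2/\varepsilon_{\rm DM}$ and $\bar\lambda=(N-1)/(2N\varepsilon_{\rm DM})$. There are absolute constants $c,C$ such that, for $\tau\le c$:*

*(i) $|\lambda_\alpha/\bar\lambda-1|\le C\tau$ for $2\le\alpha\le\nu+1$, and $\lambda_\alpha/\bar\lambda\le C\tau$ for $\alpha>\nu+1$.*

*(ii) $\|G_{\nu+1}-\Pi\|_{\rm op}\le C\tau$. For $m\ge\nu+1$, we have $\varepsilon_d(m)\le C\tau$ and $\|\eta(I-G_m)\|_{\rm op}\le C\tau\sqrt N$.*

*(iii) For $m=\nu+1$, the columns of $\eta(I-G)$ have norm at most $C\tau R$, and $G_{\ell\ell}\le CR^2/N$.*

*Proof.* Call a matrix *small* if its operator norm is $O(\tau)$ and its rows have norm $O(\tau R/\sqrt N)$. Smallness is preserved by right multiplication by a bounded operator. It is also preserved by left multiplication by $\Pi_0$, by $\Pi_1$, or by a bounded diagonal matrix.

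The numbers $y_{ij}=\langle\eta^i,\eta^j\rangle/(2\varepsilon_{\rm DM})$ are the entries of $N\bar\lambda\Pi_0$, and $|y_{ij}|\le\tau/2$. The symmetric matrix $Q_{ij}=e^{y_{ij}}-1-y_{ij}$ satisfies $0\le Q_{ij}\le y_{ij}^2\le\tau|y_{ij}|/2$. Its row sums are at most $\max_i\sum_jy_{ij}^2\le N\bar\lambda\tau/2$. Hence $Q/(N\bar\lambda)$ is small.

Let $w_j$ be proportional to $e^{-\|\eta^j\|^2/(4\varepsilon_{\rm DM})}$, with sum $1$, so that $Nw_j=1+O(\tau)$. Put
$$F=(N\bar\lambda\Pi_0+Q)\,{\rm diag}(w),\qquad z_i=\sum_jw_je^{y_{ij}}=1+O(\tau).$$
Then $F/\bar\lambda-\Pi_0$ is small, $z=\mathbf 1+F\mathbf 1$, and
$$P={\rm diag}(z)^{-1}(\mathbf 1w^T+F)=\mathbf 1w^T+{\rm diag}(z)^{-1}F(I-\mathbf 1w^T).$$
Since $\Pi_0\mathbf 1=0$, we obtain $M:=(I-\Pi_1)P/\bar\lambda=\Pi_0+Y$ with $Y$ small.

We have $M\mathbf 1=0$. For $\alpha\ge2$, the vector $(I-\Pi_1)\psi^\alpha$ is an eigenvector of $M$ with eigenvalue $\lambda_\alpha/\bar\lambda$. By the Neumann series for the resolvent, the spectrum of $M$ is within $O(\tau)$ of $\{0,1\}$. For the same reason, the Riesz projector for the circle of center $1$ and radius $1/2$ is within $O(\tau)$ of $\Pi_0$, so it has rank $\nu$. This proves (i). The orthogonal projector onto its range $\mathcal F$ is $G'=G_{\nu+1}-\Pi_1$, and $\|G'-\Pi_0\|_{\rm op}=O(\tau)$.

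On $\mathcal F$, the map $M$ is within $O(\tau)$ of the identity. Each $v\in\mathcal F$ is therefore $Mv'$ with $\|v'\|\le2\|v\|$, and $(I-\Pi_0)v=(I-\Pi_0)Yv'$. Thus $(I-\Pi_0)G'$ is small, and so is
$$G_{\nu+1}-\Pi=(I-\Pi_0)G'+\Pi_0(G'-\Pi_0).$$
Statements (ii) and (iii) follow, since $\eta\Pi=\eta$, $\|\eta\|_{\rm op}\le\sqrt N$, and the spaces $\mathcal E_m$ increase with $m$. ∎

## 4. $L^2$-distance of $\mathbf H_m$ to the dataset for small data

**Definition 2 (Orthogonality defect and spread subspace).** Put $\bar\nu=\|\eta\|^2/N$ and
$$\delta=\max_{i,j}\big|\langle\eta^i,\eta^j\rangle/\bar\nu-I_{ij}\big| .$$
A subspace of $\mathbb R^N$ is *$(\beta,\kappa)$-spread* if $\sum_{\ell\in T}v_\ell^2\ge\kappa\|v\|^2$ for each of its vectors $v$ and each set $T$ of at least $\beta N$ indices.

**Lemma 4 (Mean value of $\mathbf A$).** *If $\delta\le1/4$ and $\mathcal E_m$ is $(\beta,\kappa)$-spread with $\kappa\ge24\zeta$, then*
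$$\|E\mathbf A\|^2\le(\delta+\beta+4/N)\,\|\eta\|^2 .$$

*Proof.* Call $\mathbf j$ and $\mathbf j'$ *close* if they agree at $\beta N$ positions or more. Consider such a pair, and let $S$ be the set of the $k$ positions at which they differ.

The restriction to $S$, as a map on $\mathcal E_m$, has squared norm at most $1-\kappa$. By duality, $\|Gv\|^2\le(1-\kappa)\|v\|^2$ for all $v$ supported on $S$. Moreover, $\|\eta^i-\eta^j\|^2\ge(2-4\delta)\bar\nu\ge\nu/2$ for $i\ne j$. Therefore
$$\big(\sqrt{a_{\mathbf j}}+\sqrt{a_{\mathbf j'}}\big)^2\ge\|(\eta(\mathbf j)-\eta(\mathbf j'))(I-G)\|^2\ge\kappa k\nu/2 .$$
It follows that $\min(\gamma_{\mathbf j},\gamma_{\mathbf j'})\le e^{-\kappa k\nu/(16s^2)}\le N^{-3k}$, and so $\gamma_{\mathbf j}\gamma_{\mathbf j'}\le(\gamma_{\mathbf j}+\gamma_{\mathbf j'})N^{-3k}$.

At most $N^{2k}$ multi-indices differ from a given one at exactly $k$ positions. The sum of $\gamma_{\mathbf j}\gamma_{\mathbf j'}$ over close pairs is thus at most $2Z\sum_{k\ge0}N^{-k}\le4Z$. Two independent copies $\mathbf J,\mathbf J'$ are close with probability at most $4/Z\le4/N$. We conclude with
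$$\|E\mathbf A\|^2=E\sum_\ell\langle\eta^{J_\ell},\eta^{J'_\ell}\rangle\le\bar\nu\,\big(N\delta+E\,\#\{\ell:J_\ell=J'_\ell\}\big).\qquad∎$$

**Theorem 1 (Sharp bounds for $d_N^2(m)$).** *Let*
$$d_N^{2,*}(m)=1+\rho^2+\frac{\widehat s^{\,2}m}{N-1}=d_N^2(N)-\widehat s^{\,2}\,\frac{N-m}{N-1}.$$
*For every dataset, every $\varepsilon_{\rm DM}>0$, and every $m$, the following hold.*

*(i) $d_N^2(m)\le d_N^{2,*}(m)+5\delta+\min\{\varepsilon_d(m)^2,\,3\sqrt\zeta\}$.*

*(ii) Under the assumptions of Lemma 4,*
$$d_N^2(m)\ge d_N^{2,*}(m)-2(\delta+\zeta)-3\sqrt{\delta+\beta+4/N}.$$

*(iii) If the dataset is symmetric and its points have equal norms, then*
$$d_N^{2,*}(m)-\rho^2\zeta\le d_N^2(m)\le d_N^{2,*}(m).$$

*Proof.* The two expressions for $d_N^{2,*}(m)$ agree by the definition of $\rho$. In (4), we always have $|E\|\mathbf A\|^2/\|\eta\|^2-1|\le\delta$.

(i) We have
$$\langle(E\mathbf A)G,\eta\rangle=E\langle\mathbf A,\eta\rangle-E\langle\mathbf A(I-G),\eta(I-G)\rangle\ge-\big(\delta+\sqrt{\bar a}\,\varepsilon_d(m)\big)\|\eta\|^2 .$$
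Hence
$$d_N^2(m)-d_N^{2,*}(m)\le(\rho^2+2\rho)\delta+\big(2\rho\sqrt{\bar a}\,\varepsilon_d(m)-\rho^2\bar a\big).$$
The last parenthesis is at most $\varepsilon_d(m)^2$. By Lemma 2, it is also at most $3\sqrt\zeta$.

(ii) Insert Lemmas 2 and 4 in (4), and use the Cauchy–Schwarz inequality.

(iii) Here $\|\mathbf A\|=\|\eta\|$ and $E\mathbf A=0$. Thus $d_N^2(m)=d_N^{2,*}(m)-\rho^2\bar a$, and Lemma 2 applies. ∎

**Hypothesis 1 (Random small data).** We let $N\to\infty$ with $\nu/\log N\to\infty$ and $\nu/N\to0$. The dataset is the normalization of $N$ independent copies of a random vector $\xi\in\mathbb R^\nu$. The components of $\xi$ are independent and centered, have unit variance, and have uniformly bounded densities and sub-Gaussian norms.

**Corollary 1 (Typical value of the distance).** *Under Hypothesis 1, for any choice of $\varepsilon_{\rm DM}$, we have in probability $\delta\to0$ and*
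$$\max_{1\le m\le N}\Big\{d_N^2(m)-\frac32-\frac m{2N}\Big\}\to0 .$$
*If $\varepsilon_{\rm DM}/\nu\to\infty$, then $d_N^2(\nu+1)\to3/2$ and $r(\nu+1)\to3/2$ in probability.*

*Proof.* Bernstein's inequality and a union bound give $\max_{i,j}|\langle\xi^i,\xi^j\rangle/\nu-I_{ij}|\to0$ in probability. Both $\|\bar\xi\|$ and $\|\widehat C-I\|_{\rm op}$ are $O(\sqrt{\nu/N})$ in probability [12, Theorem 4.6.1]. Hence $\delta\to0$. The first limit follows from Theorem 1(i) and from the value at $m=N$.

Fix $0<\beta<1$. Up to scaling, the range of $\Pi$ consists of the vectors $v_\ell=b+\langle a,\xi^\ell\rangle$ with $b^2+\|a\|^2=1$. The density of $\langle a,\xi\rangle$ is at most $C/\|a\|$ [13, Theorem 1.2]. Use this bound when $\|a\|\ge\sqrt h$, and Chebyshev's inequality otherwise. For $h\le1/4$, we obtain
$$\mathcal P(|b+\langle a,\xi\rangle|\le h)\le C\sqrt h .$$
Choose $h$ so that the right-hand side is at most $\beta/4$.

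Slabs in $\mathbb R^\nu$ have VC dimension $O(\nu)$. Their empirical frequencies therefore converge uniformly, at rate $\sqrt{\nu/N}$ [12, Theorem 8.3.23]. With probability tending to one, every such $v$ has at most $\beta N/2$ entries in $[-h,h]$ and satisfies $\|v\|^2\le2N$. The range of $\Pi$ is then $(\beta,\beta h^2/4)$-spread.

Since $\tau\to0$, Lemma 3(ii) shows that $\mathcal E_{\nu+1}$ is $(\beta,\beta h^2/8)$-spread with probability tending to one. Apply Theorem 1(ii), and then let $\beta\to0$. The limit of $r(\nu+1)$ follows from (3). ∎

## 5. $L^2$-distance of $\mathbf H_m$ to the dataset in fixed dimension

### 5.1. Collapse onto the mode

Let $x^*$ be a maximizer of $p$. Put $p^*=p(x^*)$ and $D=\log(p^*/p)\ge0$. Let $\omega(h)$ be the maximum of $D$ on $x^*+[-h,h]^\nu$.

**Proposition 1 (A bound valid for every dataset).** *For every $m$, there is a set $S$ of $m$ indices such that, for all $h>0$,*
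$$E\sum_{\ell\notin S}D(\mathbf H_m^\ell)\le\frac\nu2\log\binom Nm+\min\Big\{m\log N,\ N\omega(h)-m\log\big(p^*(2h)^\nu\big)\Big\}.$$

*Proof.* Let the columns of $g\in\mathbb M_{N,m}$ be an orthonormal basis of $\mathcal E_m$. By the Cauchy–Binet formula, some set $S$ of $m$ rows satisfies $(\det g_S)^2\ge\binom Nm^{-1}$. Put $\mathcal I=\int_{\mathcal S_m}\exp\{-\sum_\ell D(u^\ell)\}\,du$. Taking $(u^\ell)_{\ell\in S}$ as coordinates on $\mathcal S_m$ gives
$$E\exp\sum_{\ell\notin S}D(\mathbf H_m^\ell)=\mathcal I^{-1}\,|\det g_S|^{-\nu}\,(p^*)^{-m}.$$

We bound $\mathcal I$ from below in two ways, using $x^*\mathbf 1^T\in\mathcal S_m$. First, $\log p(x)+\|x\|^2/(2\widehat s^{\,2})$ is convex and $\nabla p(x^*)=0$, so $D(x)\le\|x-x^*\|^2/(2\widehat s^{\,2})$. Hence
$$\mathcal I\ge(2\pi\widehat s^{\,2})^{\nu m/2}\ge(Np^*)^{-m}.$$
Second, Vaaler's theorem [14] states that every central $n$-dimensional section of a cube of side $2h$ has volume at least $(2h)^n$. Hence $\mathcal I\ge(2h)^{\nu m}e^{-N\omega(h)}$. Jensen's inequality ends the proof. ∎

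**Theorem 2 (Limit of $d_N^2(m)$ for fixed $\nu$).** *Let $p_H$ be a uniformly continuous density on $\mathbb R^\nu$, centered, with identity covariance, and with a unique global maximizer $\eta^*$. Let the dataset be the normalization of the first $N$ terms of an independent sample from $p_H$. Let $m_N\ge1$ satisfy one of the following:*

*(a) $p_H$ has compact support and $m_N=o(N)$;*

*(b) $m_NR^2\log N=o(N)$ almost surely.*

*Then, almost surely, uniformly in $m\le m_N$ and in $\varepsilon_{\rm DM}$,*
$$\frac1NE\|\mathbf H_m-\eta^*\mathbf 1^T\|^2\to0,\qquad d_N^2(m)\to1+\frac{\|\eta^*\|^2}\nu .$$

*Proof.* The Gaussian kernel estimate $\widehat f_b$ of a uniformly continuous density converges uniformly, almost surely, when the bandwidth satisfies $b\to0$ and $Nb^\nu/\log N\to\infty$ [15, Corollary 1]. Almost surely, $\widehat C\to I$ and $\bar\xi\to0$. For $0<h<1$ and large $N$, the function $x\mapsto p(\rho\widehat C^{-1/2}(x-\bar\xi))$ therefore lies between the two functions $\rho^{-\nu}(1\pm h)^\nu\widehat f_{(1\pm h)s}$. Since $p_H$ vanishes at infinity, it follows that $p\to p_H$ uniformly.

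Consequently, $x^*\to\eta^*$, $p^*\to p_H(\eta^*)$, and $\lim_{h\to0}\limsup_N\omega(h)=0$. Fix $h'>0$. For large $N$, the function $D$ is bounded below by a positive constant outside the ball of center $\eta^*$ and radius $h'$. Let $L$ be the number of columns of $\mathbf H_m$ outside this ball. Proposition 1 gives $R^2\,EL=o(N)$: use the second term of the minimum in case (a), and the first term in case (b).

In the representation of Lemma 1, Lemma 2 gives
$$E\|\mathbf H_m-\rho\mathbf A\|^2\le(\rho^2\zeta+\widehat s^{\,2})\nu N=o(N).$$
Therefore
$$E\|\mathbf H_m-\eta^*\mathbf 1^T\|^2\le Nh'^2+2E\|\mathbf H_m-\rho\mathbf A\|^2+2(\rho R+\|\eta^*\|)^2EL=Nh'^2+o(N).$$
Let $h'\to0$. The second limit follows from $\|\eta^*\mathbf 1^T-\eta\|^2=N\|\eta^*\|^2+\|\eta\|^2$. ∎

**Remark 1 (Consequence for the comparison with $m=N$).** In this setting, the bound $d_N^2(m)\le1+m/(N-1)$ holds in the limit if and only if the mode equals the mean. The reduction decreases the distance when $\|\eta^*\|^2<\nu$, and increases it when $\|\eta^*\|^2>\nu$.

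### 5.2. Datasets for which every reduction increases the distance

**Proposition 2 (A condition on the data is necessary).** *Fix $\nu$ and a compact interval of positive values of $\varepsilon_{\rm DM}$. For every large $N$ divisible by $4$, there is a dataset of distinct points, with $R$ bounded in terms of $\nu$ only, such that*
$$d_N^2(m)>d_N^2(N)$$
*for all $m<N$ and all $\varepsilon_{\rm DM}$ in this interval.*

*Proof.* (i) *A dataset with repeated points.* Let $n=N/2$. Choose a symmetric set of $n$ distinct points as follows. Around each of the two points $\pm2\sqrt\nu\,e_1$, place a cluster of diameter $o(s)$ that contains a fraction $1/(16\nu)+o(1)$ of the points. Place the other points in a fixed centered box, with empirical law converging to the uniform law. The clusters contribute $1/2$ to the first variance, so the box can be chosen to make the limiting covariance equal to $I$. List each point twice, at positions $2i-1$ and $2i$, and normalize. The normalizing map is linear and tends to the identity.

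Let $q$ be the law on pairs $(j,j')$ proportional to $e^{-\|\eta^j-\eta^{j'}\|^2/(4s^2)}$. The pairs within either cluster have total weight $(1+o(1))(N/16\nu)^2$. All other pairs have total weight $o(N^2)$, because $s\to0$ and the uniform law has no atoms. Each cluster therefore carries $q$-probability $1/2-o(1)$.

(ii) *Two families of projectors.* For $1\le k\le n$, let $\Gamma_k$ be the orthogonal projector onto $\{v:v_{2i-1}=v_{2i},\ i\le k\}$. By symmetry, the distance (4) equals $1+E\|\mathbf H_m\|^2/\|\eta\|^2$ for every projector $G$.

Suppose first that $G=\Gamma_k$. The $k$ tied pairs of indices have law $q$, so each tied column has second moment at least $4\nu-o(1)$. Each free column has second moment $\nu$. Thus $E\|\mathbf H_m\|^2>\nu N$, and the distance exceeds $d_N^2(N)$.

Suppose next that $\mathbf 1\in{\rm range}\,G\subset{\rm range}\,\Gamma_n$. The law of $\mathbf J$ is $q^{\otimes n}$ reweighted by the factor
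$$\exp\{-\|\eta(\mathbf j)(\Gamma_n-G)\|^2/(2s^2)\}\le1 .$$
This factor is $e^{-o(N)}$ when all indices lie in one cluster, so the normalizing constant is at least $3^{-n}$. The probability that more than $n/2$ pairs fail to lie within a cluster is then at most $3^n2^n\,o(1)^{n/2}$, which tends to $0$. Hence $E\|\mathbf A\|^2\ge(2-o(1))\nu N$. By Lemma 2, the distance is at least $3-o(1)$, uniformly in $G$.

Now fix a large $N$. The two families form a compact set $\mathcal G$, and (4) is continuous in $(\eta,G)$. There is thus $h\in(0,1)$ such that the distance exceeds $d_N^2(N)$ whenever the dataset has moved by less than $h$ and $G$ is at operator distance less than $h$ from $\mathcal G$.

(iii) *Separation of the repeated points.* The Gaussian kernel matrix of distinct points is positive definite. If the only coincident points are the pairs $1,\dots,k$, then the range of $P$ is that of $\Gamma_k$. In this case $G_{N-k}=\Gamma_k$ and $\lambda_{N-k}>\lambda_{N-k+1}=0$. Hence $G_{N-k}$ is continuous at such a dataset, uniformly on the interval of $\varepsilon_{\rm DM}$.

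Separate the pairs $n,n-1,\dots,1$ in turn, normalizing after each step. Take each displacement small enough to preserve the inequalities $\|G_{N-k}-\Gamma_k\|_{\rm op}<h$ already obtained, and to keep the total displacement below $h$. This settles the orders $n\le m<N$.

For $m<n$, we have $\mathcal E_m\subset\mathcal E_n$. Then $G_m$ is at distance less than $h$ from the projector onto $\Gamma_n\mathcal E_m$, which belongs to $\mathcal G$. ∎

By Lemma 3, these datasets have the spectral gap assumed in [2] when the interval consists of large values.

## 6. $L^2$-distance for the realizations produced by the generator

In this section, constants may depend on $f_0$.

### 6.1. Integral form of the reduced-order ISDE

We have $-\nabla\Phi(u)=(B(u)-u)/\widehat s^{\,2}$. Column $\ell$ of $B(u)$ is $\rho\sum_jw_j(u^\ell)\eta^j$, where the weights $w_j(x)$ are proportional to $e^{-\|x-\rho\eta^j\|^2/(2\widehat s^{\,2})}$ and have sum $1$. The Hessian of $\Phi$ is block diagonal, with blocks $\widehat s^{\,-2}I-\widehat s^{\,-4}{\rm Cov}_w(\rho\eta^j)$. Hence
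$$\|B(u)\|\le2N,\qquad\|\nabla^2\Phi\|_{\rm op}\le CN^3 .\tag{5}$$

Let $k$ solve $\ddot k+\frac12f_0\dot k+\widehat s^{\,-2}k=0$ with $k(0)=0$ and $\dot k(0)=1$, and put $k_1=\dot k+\frac12f_0k$. Uniformly for $\widehat s\le1$, we have $|k|+|\dot k|\le Ce^{-ct}$. Differentiation shows that
$$\int_0^tk=\widehat s^{\,2}(1-k_1(t)),\qquad k(t)^2+f_0\int_0^tk^2=\widehat s^{\,2}(1-k_1(t)^2).$$
In particular, $|k_1|\le1$. Variation of constants in (2) gives
$$\mathbf U(t)=k_1(t)\eta G+\widehat s^{\,-2}\int_0^tk(t-t')B(\mathbf U(t'))G\,dt'+\Xi(t),\tag{6}$$
in which
$$\Xi(t)=k(t)\mathbf V_0G+\sqrt{f_0}\int_0^tk(t-t')\,d\mathbf W(t')\,G .$$
The process $\Xi$ is centered and Gaussian, with $E\|\Xi(t)\|^2=\widehat s^{\,2}(1-k_1(t)^2)\nu m$. From (5) and (6),
$$\sup_{t\ge0}E\|\mathbf U(t)\|^4\le CN^8.\tag{7}$$

### 6.2. Small data

**Theorem 3 (Value of the distance for the generator).** *Consider datasets with $N\to\infty$, $\nu/\log N\to\infty$, and $\delta\to0$, and let $\varepsilon_{\rm DM}/\nu\to\infty$. There is $c>0$, depending only on $f_0$, such that*
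$$d_N^2(m;t)=(1-\rho)^2+\rho(2-\rho)\,\varepsilon_d(m)^2+\frac{\widehat s^{\,2}m}{N-1}+O(e^{-ct}+e^{-c\nu})\tag{8}$$
*uniformly in each of the following cases:*

*(i) $m=\nu+1$ and $t\le e^{cN}$;*

*(ii) $m=N$ and $t\le e^{c\nu}$;*

*(iii) $m\ge\nu+1$ and $t\le e^{c\nu}$, provided that $\varepsilon_{\rm DM}/(\nu\sqrt N)\to\infty$.*

*In these ranges, as $t\to\infty$,*
$$d_N^2(m;t)=\frac32-\sqrt2+\frac m{2N}+o(1).$$
*In case (iii), for $t\ge\nu$ and large $N$, the unique minimizer over $m\ge\nu+1$ is $m=\nu+1$.*

*Proof.* In all three cases, the columns of $\eta(I-G)$ have norm $o(\sqrt\nu)$, by Lemma 3. Put $g=\max_\ell G_{\ell\ell}\le1$. In case (i), $g\le C\nu/N$.

Replacing $B(\mathbf U)$ by $\rho\eta$ in (6) defines the process
$$\bar{\mathbf U}(t)=\theta(t)\,\eta G+\Xi(t),\qquad\theta=\rho+(1-\rho)k_1 .$$
For large $N$, we have $0.4\le2\rho-1\le\theta\le1$. Moreover,
$$\frac{E\|\bar{\mathbf U}(t)-\eta\|^2}{\|\eta\|^2}=\varepsilon_d^2+(1-\theta)^2(1-\varepsilon_d^2)+(1-k_1^2)\frac{\widehat s^{\,2}m}{N-1}.$$
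This is the main term of (8), up to $O(e^{-ct})$. It remains to compare $\mathbf U$ with $\bar{\mathbf U}$.

For $j\ne\ell$, the Gaussian process $X(t)=\langle\Xi^\ell(t),\eta^j-\eta^\ell\rangle$ and its derivative have variance at most $Cg\nu$. Since
$$\sup_{[i,i+1]}|X|\le|X(i)|+\int_i^{i+1}|\dot X|,$$
this supremum has sub-Gaussian norm at most $C\sqrt{g\nu}$. Let $\mathcal B$ be the event that all these processes stay below $\nu/10$ on $[0,T]$. A union bound gives
$$\mathcal P(\mathcal B^c)\le CN^2(1+T)e^{-c'\nu/g}.$$
We take $T=e^{c'\nu/(2g)}$, which covers the stated ranges of $t$.

Work on $\mathcal B$, before $T$ and before the first time at which $\|\mathbf U-\bar{\mathbf U}\|=1$. For $j\ne\ell$ and large $N$,
$$\langle\mathbf U^\ell,\eta^j-\eta^\ell\rangle\le-\theta\nu+\nu/10+o(\nu)\le-\nu/4 .$$
Since $\rho/\widehat s^{\,2}\to\sqrt2$, we obtain
$$\log\frac{w_j(\mathbf U^\ell)}{w_\ell(\mathbf U^\ell)}=\frac\rho{\widehat s^{\,2}}\langle\mathbf U^\ell,\eta^j-\eta^\ell\rangle+\frac{\|\eta^\ell\|^2-\|\eta^j\|^2}{2s^2}\le-\frac\nu4 .$$
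Hence $\|B(\mathbf U)-\rho\eta\|\le CN^2e^{-\nu/4}$, and (6) gives $\|\mathbf U-\bar{\mathbf U}\|\le CN^2e^{-\nu/4}<1$. By continuity, this bound holds on all of $[0,T]$.

On $\mathcal B^c$, use the Cauchy–Schwarz inequality with (7), which also holds for $\bar{\mathbf U}$. Powers of $N$ are $e^{o(\nu)}$, so $E\|\mathbf U(t)-\bar{\mathbf U}(t)\|^2=O(e^{-c\nu})$ for $t\le T$. This proves (8).

In case (iii), Lemma 3 gives $\varepsilon_d(m)^2=o(1/N)$. For $t\ge\nu$, the error in (8) is also $o(1/N)$, whereas each increment of $m$ adds $\widehat s^{\,2}/(N-1)$. This identifies the minimizer. ∎

### 6.3. A bound in terms of an energy barrier

Fix a $C^2$ function $\chi:\mathbb R^+\to[0,1]$ with $\chi(0)=1$, $\dot\chi(0)=0$, and $\chi=0$ on $[1,\infty)$. For $y\in\mathcal S_m$, let $\mathbf U_y$ be the solution of (2) with initial position $\eta G+y$.

**Lemma 5 (Shift of the initial condition).** *If $\|y\|\le N^{-4}$, then for every measurable set $\mathcal A$ of paths,*
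$$\mathcal P(\mathbf U+\chi y\in\mathcal A)\le C\,\mathcal P(\mathbf U_y\in\mathcal A)^{1/2},$$
*and the two probabilities differ by at most $CN^3\|y\|$.*

*Proof.* The pair $(\mathbf U+\chi y,\mathbf V+\dot\chi y)$ solves (2) from the shifted position, with the additional drift
$$(\ddot\chi+\tfrac12f_0\dot\chi)y+\big(\nabla\Phi(\mathbf U+\chi y)-\nabla\Phi(\mathbf U)\big)G .$$
This drift belongs to $\mathcal S_m$ and vanishes for $t\ge1$. By (5), its norm is at most $CN^3\|y\|$. By Girsanov's theorem, $\mathbf U+\chi y$ has the law of $\mathbf U_y$ under a measure $\Lambda\,d\mathcal P$ for which $E\Lambda^2$ and $E\Lambda^{-1}$ are at most $\exp(CN^6\|y\|^2)$. Both assertions follow from the Cauchy–Schwarz inequality. ∎

**Proposition 3 (Confinement of the generator).** *For any dataset, any $m$, and $\varepsilon_d(m)<\alpha\le1$, let*
$$\Delta=\min\{\Phi(u):u\in\mathcal S_m,\ \|u-\eta\|=\alpha\|\eta\|\}-\Phi(\eta G).$$
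*Then, for all $t\ge0$,*
$$d_N^2(m;t)\le\alpha^2+C(1+t)^{1/4}N^{7\nu m}e^{-\Delta/4}.$$

*Proof.* Put $n=\nu m$ and $h=N^{-4}$. The set in the definition of $\Delta$ is a sphere of $\mathcal S_m$, with center $\eta G$ and some radius $a\le N$. Let $\pi_t$ be the probability that $\mathbf U$ reaches it by time $t$. We claim that
$$\pi_t^2\le C(1+t)N^{5n+5}e^{-\Delta}.\tag{9}$$

Within distance $a+h$ of $\eta G$, we have $\|\nabla\Phi\|\le CN^2$, so $\Phi$ varies by $O(1)$ over distances $O(h)$. If $a\le3h$, then $\Delta\le C$ and (9) is trivial. Assume that $a>3h$.

Let $y$ be uniform in the ball $B_h$ of radius $h$ in $\mathcal S_m$, independently of $\mathbf V_0$ and $\mathbf W$. If $\mathbf U$ reaches the sphere, then $\mathbf U+\chi y$ crosses the shell
$$\Omega=\{u\in\mathcal S_m:a-2h\le\|u-\eta G\|\le a-h\}.$$
The initial law of $(\mathbf U_y,\dot{\mathbf U}_y)$ is at most $Ce^{\Phi(\eta G)}/{\rm vol}(B_h)$ times the product of $e^{-\Phi}du$ and the Gaussian measure. By invariance, this remains true at all times. On $\Omega$, we have $\Phi\ge\Phi(\eta G)+\Delta-C$. Hence
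$$E\int_0^t\|\dot{\mathbf U}_y\|\,1_{\{\mathbf U_y\in\Omega\}}\,dt'\le Ct\sqrt n\,(a/h)^ne^{-\Delta}.$$
A crossing forces the integral to be at least $h$. Markov's inequality and Lemma 5, squared and averaged over $y$, give (9).

Finally, (7) gives $d_N^2(m;t)\le\alpha^2+CN^4\pi_t^{1/2}$, and $4+(5n+5)/4\le7n$. ∎

### 6.4. Data concentrated on a manifold

**Definition 3 (Affinely rigid set).** A compact set $\mathcal M\subset\mathbb R^\nu$ is *$\alpha$-rigid* if no affine map $x\mapsto Lx+b$ with $\|L-I\|^2+\|b\|^2=\alpha^2\nu$ sends $\mathcal M$ into itself. It is *rigid* if it is $\alpha$-rigid for all small $\alpha>0$.

**Theorem 4 (Concentration of the generator on a rigid manifold).** *Fix $\nu$. Let $\mu$ be a centered law on $\mathbb R^\nu$ with identity covariance and compact support $\mathcal M$. Let the dataset be the normalization of the first $N$ terms of an independent sample from $\mu$. The following statements hold almost surely.*

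*(i) If $\mathcal M$ is $\alpha$-rigid with $0<\alpha\le1$, there are $c,\varepsilon_0>0$, depending on $\mu$ and $\alpha$, such that for $\varepsilon_{\rm DM}\ge\varepsilon_0$,*
$$\limsup_{N\to\infty}\ \sup_{t\le\exp(cN/s^2)}d_N^2(\nu+1;t)\le\alpha^2 .$$

*(ii) There is $C$, depending on $\mu$ and $f_0$, such that $d_N^2(N;t)\to2$ uniformly for $t\ge\exp(C/s^2)$.*

*In particular, if $\mathcal M$ is rigid and $\varepsilon_{\rm DM}\to\infty$, then uniformly for $\exp(C/s^2)\le t\le e^N$,*
$$d_N^2(\nu+1;t)\to0,\qquad d_N^2(N;t)\to2 .$$

This time window is nonempty for large $N$, since $s^{-2}=O(N^{2/(\nu+4)})$.

*Proof.* (i) Let $\Sigma$ be the sphere of pairs $(L,b)$ in Definition 3. The function
$$F(L,b)=\int{\rm dist}(Lx+b,\mathcal M)^2\,\mu(dx)$$
is continuous, and it vanishes only if $L\mathcal M+b\subset\mathcal M$. Hence $F\ge9\kappa^2$ on $\Sigma$, for some $\kappa>0$.

Let $F_N$ be the same function with $\mu$ replaced by the empirical law of the $\eta^\ell$. The functions $\sqrt{F_N}$ are $1$-Lipschitz, and they converge almost surely to $\sqrt F$ on a countable dense set. They therefore converge uniformly on $\Sigma$. Moreover, $R$ is bounded and all the points $\rho\eta^j$ are within $o(1)$ of $\mathcal M$.

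Let $u\in\mathcal S_{\nu+1}$ satisfy $\|u-\eta\|=\alpha\|\eta\|$. By Lemma 3, $\|u-u\Pi\|\le C\tau\sqrt N$. We can write $u\Pi=L\eta+b\mathbf 1^T$, and then
$$\|u\Pi-\eta\|^2=(N-1)\|L-I\|^2+N\|b\|^2 .$$
Thus $(L,b)$ is within $C\tau+o(1)$ of $\Sigma$. For $\varepsilon_0$ and $N$ large, it follows that
$$\sum_\ell\min_j\|u^\ell-\rho\eta^j\|^2\ge4\kappa^2N,$$
and hence $\Phi(u)\ge2\kappa^2N/\widehat s^{\,2}$.

On the other hand, keep only the term $j=\ell$ in the density of column $\ell$. This gives
$$\Phi(\eta G)\le\frac{\|\eta G-\rho\eta\|^2}{2\widehat s^{\,2}}+N\log N\le\big(C\tau^2+o(1)\big)\frac N{\widehat s^{\,2}} .$$
Increasing $\varepsilon_0$ if necessary, we obtain $\varepsilon_d(\nu+1)<\alpha$ and $\Delta\ge\kappa^2N/\widehat s^{\,2}$. Proposition 3 gives the result with $c=\kappa^2/2$.

(ii) For $m=N$, each column follows a kinetic Langevin equation on $\mathbb R^\nu$ with potential $-\log p$. We use two published results.

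First, the convolution of a law supported in a ball of radius $R_0$ with $\mathcal N(0,\sigma^2I)$ has Poincaré constant at most $\sigma^2e^{4R_0^2/\sigma^2}$ [16, Theorem 1.2]. Thus $p$ satisfies a Poincaré inequality with constant $1/\lambda$, where $\lambda=e^{-4R^2/s^2}$.

Second, consider a potential that satisfies such an inequality, grows quadratically, and has Hessian bounded by $K_0$. By [17, Theorem 1], the kinetic Langevin semigroup decays exponentially on centered functions of $L^2$, with a universal prefactor and a rate at least
$$c\,\lambda f_0\,(\sqrt\lambda+\sqrt{K_0}+f_0)^{-2}.$$
By (5), this rate is at least $e^{-C/s^2}$.

Shift the initial position of column $\ell$ by a vector that is uniform in the ball of radius $N^{-12}$. The initial law of this column and of its velocity then has density at most $e^{C/s^2}$ with respect to the invariant law. After increasing $C$, its law at any time $t\ge\exp(C/s^2)$ is within $N^{-9}$ of the invariant law in total variation. By Lemma 5, removing the shift costs $CN^{-9}$. With (7), we obtain
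$$E\|\mathbf U^\ell(t)-\eta^\ell\|^2=\nu+\|\eta^\ell\|^2+O(N^{-1/2}),$$
uniformly in $\ell$ and $t$. Summing over $\ell$ proves (ii).

The last assertion follows from (i) and (ii) by letting $\alpha\to0$, since $s\to0$. ∎

**Remark 2 (Examples of rigid sets).** A compact set is rigid if its Zariski closure $\mathcal V$ has finitely many affine symmetries. Indeed, if an invertible affine map $T$ sends the set into itself, then $T\mathcal V\subset\mathcal V$. The decreasing chain $T^k\mathcal V$ stabilizes, so $T\mathcal V=\mathcal V$.

For example, comparing coefficients shows that the only affine symmetries of the curve $y=x^4+x^2$ are $(x,y)\mapsto(\pm x,y)$. Every compact arc of this curve is therefore rigid.

By compactness, $\alpha$-rigidity is stable under small perturbations in the Hausdorff distance. Theorem 4(i) thus also applies to densities concentrated near a rigid manifold. If such a density is continuous and has a unique mode, Theorem 2 gives $d_N^2(\nu+1)\ge1-o(1)$ for the same data.

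## 7. Numerical illustration

Take $\nu=50$, $N=100$, and the points $\pm\sqrt{99/2}\,e_k$ for $k=1,\dots,50$. Put $\vartheta=e^{-99/(4\varepsilon_{\rm DM})}$. The matrix $K$ has constant row sums. Its eigenvalue is $1-\vartheta^2$ on odd functions of the data, and $(1-\vartheta)^2$ on centered even functions. Hence
$$\lambda_2=\dots=\lambda_{51},\qquad\lambda_{52}/\lambda_2=\tanh\big(99/(8\varepsilon_{\rm DM})\big).$$
The last ratio is less than $0.1$ for $\varepsilon_{\rm DM}\ge124$, so the criterion of [2] gives $m_{\rm opt}=51$.

Here $\rho^2\simeq0.5692$, $\widehat s^{\,2}\simeq0.4365$, and $\zeta\simeq0.1412$. Theorem 1(iii) gives
$$1.71<\min_{m\ge m_{\rm opt}}d_N^2(m)<1.80 .$$
The reduction improves on $d_N^2(N)\simeq2.01$, but the bound $1+m_{\rm opt}/(N-1)\simeq1.52$ of (1) does not hold.

## 8. Conclusions

The hypothesis $r(m)\le1$ fails for a large class of datasets. Without using it, we have proven that the PLoM reduces the distance for almost orthogonal data, with a sharp constant, and we have found the limit of the distance in fixed dimension. In both settings, the much stronger concentration sought in [2] belongs to a long metastable regime of the generator, which we have quantified for almost orthogonal data and for rigid manifolds.

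Some cases remain outside these results. The limit $d_N^2(\nu+1)\to3/2$ and the asymptotic results for the reduced generator require a large smoothing parameter. The range $\nu\asymp\log N$ is covered only by the nonasymptotic bounds. The time discretization of the ISDE has not been analyzed.
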